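\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\title{On the exact controllability of the Hegselmann-Krause model\\ with a weak leader and large time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bounded confidence Hegselmann-Krause model with one leader and a constant time delay $\tau$, in dimension $d\ge2$. The influence functions are $C^1$, that of the leader has short range, and the control is the leader's velocity, which may be any bounded function. Let $F$ be the largest force that the leader can exert and $r$ the confidence radius. We prove that if $F\tau>5r$ then, from an open and dense set of initial data, the leader can bring any number of agents exactly to any distinct opinions, and asymptotically to any arrangement of clusters more than $r$ apart. On the other hand, if the leader is weak and $F\tau$ is small, a group of at least three agents starting near a consensus can never be divided. Thus the delay creates controllability, and the delay that a weak leader needs is of order $1/F$, uniformly in the number of agents.
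\end{abstract}

\section{Introduction}

Systems of interacting agents describe animal groups, teams of robots and social networks. A basic question in their control theory is how much can be achieved by acting on a single agent (see the survey \cite{Pic}).

In the opinion formation model of Hegselmann and Krause \cite{HK}, each agent is attracted by the opinions lying within a confidence radius of its own. Wongkaew, Caponigro and Borz\`i \cite{WCB} added a leader with controlled velocity and showed that it can bring the group to a prescribed consensus. A related one-dimensional result is in \cite{DMJ}.

Since information takes time to travel, delayed versions of the model have also been studied. Convergence to consensus was proved for small delays in \cite{CPP} and, for positive influence functions, for arbitrary delays in \cite{H,CP}. Paolucci and Pignotti \cite{PP} combined leadership and delay, and steered the group to any consensus when the delay is small and the leader is strong enough. Cicolani, Ouahab and Pignotti \cite[Theorem 4.12 and Remark 4.13]{COP} removed the restriction on the delay; see also \cite{CCP}. In these works the target is a consensus, so that the leader and the mutual attraction work together, and the delay is an obstacle to be overcome.

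It is a different matter to make the agents disagree. Declustering was studied in \cite{PPT}, and steering to prescribed patterns of a swarming model in \cite{CKRT}, with additive controls applied to individual agents. Exact controllability by one controlled particle was obtained by Dorsz and Glass \cite{DG} for point vortices and by Mertz, Nersesyan and Rissel \cite{MNR} for general singular interactions. There the singularity lets the controlled particle overpower all other forces. A Hegselmann-Krause leader has no such advantage: it attracts everybody by the same bounded law, possibly far more weakly than the agents attract each other. Our aim is to show that it can nevertheless assign to each agent its own opinion, provided that the delay is \emph{large}.

Let $d\ge2$, $N\ge2$ and $\gamma,\tau>0$. We denote by $x_0(t)\in\R^d$ the opinion of the leader and by $x_1(t),\dots,x_N(t)\in\R^d$ those of the agents. The model of \cite{PP} with constant delay reads
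\begin{equation}\label{model}
\begin{aligned}
\dot x_0(t)&=u(t),\\
\dot x_i(t)&=\frac1N\sum_{1\le j\le N,\ j\ne i}G\big(x_j(t-\tau)-x_i(t)\big)+K\big(x_0(t-\tau)-x_i(t)\big),
\end{aligned}
\end{equation}
for $t\ge0$ and $i=1,\dots,N$, with continuous initial data on $[-\tau,0]$. Here
$$G(z)=a(|z|)z,\qquad K(z)=\gamma\phi(|z|)z .$$
The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(H1)] $a$ is $C^1$ and non-increasing, $a=1$ on $[0,\delta]$, $a>0$ on $[0,r)$ and $a=0$ on $[r,\infty)$, where $0<\delta<r$.
\item[(H2)] $\phi\ge0$ is $C^1$ and non-increasing, $\phi(0)=1$, $s\phi'(s)$ is bounded, and $\phi$ has short range, that is $\int_0^\infty s^{d-1}\phi(s)\,ds<\infty$.
\end{itemize}
In particular $\phi$ may have compact support. The strength of the leader is measured by
$$k(s):=\gamma s\phi(s),\qquad F:=\max_{s\ge0}k(s),\qquad \Lambda:=\sup_{s\ge0}\,(-k'(s)).$$
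Both $F$ and $\Lambda$ are proportional to $\gamma$. Since $G$ and $K$ are bounded and Lipschitz continuous, \eqref{model} is globally well posed (see \cite{HL}).

\begin{Definition}
A control $u$ is \textbf{admissible} if it is measurable and bounded. The bound is not prescribed in advance.
\end{Definition}

Up to time $\tau$ the opinions $x_1,\dots,x_N$ do not depend on $u$. We call the initial data \emph{non-degenerate} if $x_1(\tau),\dots,x_N(\tau)$ are distinct. Some such condition is needed, because two agents with the same initial data coincide forever. Non-degenerate data form an open and dense set. Indeed, on $[0,\tau]$ the system is an ordinary differential equation, whose flow is a homeomorphism. With the delayed terms kept fixed, an arbitrarily small change of the points $x_i(0)$ therefore makes the $x_i(\tau)$ distinct. They remain distinct if this change is produced by modifying the data on a short enough interval $[-\theta,0]$.

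\begin{Definition}\label{def:contr}
System \eqref{model} is \textbf{globally exactly controllable} if, for all non-degenerate initial data, all $z_0\in\R^d$, all distinct $z_1,\dots,z_N\in\R^d$ and all sufficiently large $T$, there is an admissible control such that $x_i(T)=z_i$ for $i=0,1,\dots,N$.
\end{Definition}

Our main result, Theorem \ref{thm:main}, states that \eqref{model} is globally exactly controllable whenever
\begin{equation}\label{large}
F\tau>5r .
\end{equation}
This condition does not involve $N$, the data or the target, and it allows arbitrarily small $\gamma$. Under \eqref{large} the leader can also impose, from non-degenerate data, any lasting division of the agents into clusters more than $r$ apart (Theorem \ref{thm:clusters}). For weak leaders the condition is sharp up to the factor $5r/\delta$: if $N\ge3$, $\Lambda<1-2/N$ and $F\tau<\delta$, no control can divide a group which starts near a consensus (Theorem \ref{thm:trap}).

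The mechanism is the following. A cluster is held together by its own past, so its members stop interacting if it travels more than $r$ in time $\tau$. A weak leader cannot simply pull the cluster away from its past. It can, however, excite a resonant rotation whose amplitude grows slowly until the cluster comes loose. A loose cluster can then be made to drop one agent.

Here is the plan of the paper. Section \ref{sec:small} treats small delays. In Section \ref{sec:local} we establish local controllability properties, and in Section \ref{sec:free} we analyze the model without leader. Section \ref{sec:split} contains the splitting mechanism and Section \ref{sec:global} the global results. Section \ref{sec:ex} gives examples and discusses the limits of the results.

\section{Consensus behavior for small delays}\label{sec:small}

In this section we show that a weak leader cannot divide a group when $F\tau<\delta$. We begin with a version of the standard convexity property of consensus models (cf. \cite[Lemma 2.1]{COP}).

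\begin{Lemma}\label{lem:convex}
Let $J$ be a finite set, let $c_{ij}\ge0$ and $f_i$ be bounded measurable functions, and let
$$\dot x_i(t)=\sum_{j\in J}c_{ij}(t)\big(x_j(t-\tau)-x_i(t)\big)+f_i(t),\qquad i\in J,\ t\ge0 .$$
If the initial data take values in a closed convex set $C$, then
$$\dist(x_i(t),C)\le\int_0^t\max_{j\in J}|f_j(s)|\,ds,\qquad i\in J,\ t\ge0 .$$
\end{Lemma}

\begin{proof}
It suffices to consider a half-space $C=\{\langle\cdot,e\rangle\le b\}$ with $|e|=1$. The functions $g_i(t)=\langle x_i(t),e\rangle-b-\int_0^{\max(t,0)}\max_j|f_j|$ are non-positive on $[-\tau,0]$ and satisfy $\dot g_i\le\sum_jc_{ij}(g_j(t-\tau)-g_i(t))$. On $[0,\tau]$ this gives $\dot g_i\le-(\sum_jc_{ij})g_i$, so $g_i\le0$ there. We then repeat the argument on the following intervals of length $\tau$.
\end{proof}

The next lemma bounds the distance that a given force can put between a cluster and its past.

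\begin{Lemma}\label{lem:gain}
Let $\kappa\ge0$ and $|f|\le F$, and let $\mu$ solve
\begin{equation}\label{mean}
\dot\mu(t)=\kappa\big(\mu(t-\tau)-\mu(t)\big)+f(t),\qquad t\ge0,
\end{equation}
with zero initial data. Then $|\mu(t)-\mu(t-\tau)|\le F\tau$ for all $t\ge0$.
\end{Lemma}

\begin{proof}
Extend $\mu$ and $f$ by zero to negative times. The function $\Theta(\sigma)=\sigma+\kappa\sigma(\tau-\sigma)$ satisfies $\Theta(0)=0$, $\Theta(\tau)=\tau$ and
\begin{equation}\label{Theta}
\Theta'(\sigma)+\kappa\Theta(\sigma)=\kappa\Theta(\tau-\sigma)+1 .
\end{equation}
Fix $T>0$ and let $A$ be the least constant such that $|\mu(s+\sigma)-\mu(s)|\le A\Theta(\sigma)$ whenever $0\le\sigma\le\tau$ and $s+\sigma\le T$. It is finite because $\mu$ is Lipschitz continuous on $(-\infty,T]$. The increment $w(\sigma)=\mu(s+\sigma)-\mu(s)$ solves
$$w'(\sigma)+\kappa w(\sigma)=\kappa\big(\mu(s+\sigma-\tau)-\mu(s)\big)+f(s+\sigma).$$
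Hence, by \eqref{Theta},
$$|w(\sigma)|\le\int_0^\sigma e^{-\kappa(\sigma-\rho)}\big(\kappa A\Theta(\tau-\rho)+F\big)\,d\rho=A\Theta(\sigma)-(A-F)\int_0^\sigma e^{-\kappa\rho}\,d\rho .$$
The last integral is at least $e^{-\kappa\tau}\Theta(\sigma)/(1+\kappa\tau)$, so $A>F$ would contradict the minimality of $A$. Thus $A\le F$, and we take $\sigma=\tau$.
\end{proof}

We can now prove that a neighbourhood of the consensus states is a trap, similar to the black holes of \cite{PPT}.

\begin{Theorem}\label{thm:trap}
Assume {\rm(H1)}, {\rm(H2)}, $N\ge3$, $\Lambda<1-2/N$ and $F\tau<\delta$. There is $c>0$ with the following property. If the initial data of $x_1,\dots,x_N$ take values in a ball of radius $\eps<(\delta-F\tau)/6$, then for every initial datum of the leader and every admissible control,
\begin{equation}\label{trap}
|x_i(t)-x_j(t)|\le2\eps e^{-ct},\qquad t\ge0,\quad 1\le i,j\le N .
\end{equation}
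\end{Theorem}

\begin{proof}
Consider first system \eqref{model} with $a$ replaced by $1$. The matrix $DK(z)$ is symmetric, with eigenvalues $k'(|z|)$ and $\gamma\phi(|z|)$, so $DK\ge-\Lambda$. Therefore $w=x_i-x_j$ satisfies
$$\frac d{dt}|w(t)|\le-\Big(1-\frac1N-\Lambda\Big)|w(t)|+\frac1N|w(t-\tau)| .$$
Choose $c>0$ with $c+e^{c\tau}/N\le1-1/N-\Lambda$. Comparison with $2\eps e^{-ct}$ on consecutive intervals of length $\tau$ gives \eqref{trap}.

The mean of $x_1,\dots,x_N$ solves \eqref{mean} with $\kappa=1-1/N$ and $|f|\le F$. It is the sum of a solution with zero initial data and of a solution with $f=0$. The latter stays in the initial ball by Lemma \ref{lem:convex}. Since each agent is within $2\eps$ of the mean, Lemma \ref{lem:gain} yields
$$|x_j(t-\tau)-x_i(t)|\le F\tau+6\eps<\delta .$$
As $a=1$ on $[0,\delta]$, the solution under consideration is also the solution of \eqref{model}.
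\end{proof}

The same proof applies when $\tau=0$. Thus a weak leader does not control the undelayed model either.

\section{Local controllability}\label{sec:local}

From now on $x=(x_1,\dots,x_N)$, and $(\R^d)^m$ carries the norm $|z|=\max_i|z_i|$. We write $\Omega_m$ for the set of $m$-tuples of distinct points of $\R^d$. The \emph{state} $x[t]$ is the function $s\mapsto x(t+s)$ on $[-\tau,0]$. States carry the uniform norm, and points of $(\R^d)^N$ are identified with constant states. The interaction term is the Lipschitz continuous map $P$ given by
$$P_i(\psi)=\frac1N\sum_{j\ne i}G\big(\psi_j(-\tau)-\psi_i(0)\big).$$
It vanishes on the closed set of \emph{equilibria}
$$\E=\{z\in(\R^d)^N:\ \text{for all }i,j,\text{ either }z_i=z_j\text{ or }|z_i-z_j|\ge r\}.$$
The \emph{clusters} of an equilibrium are the maximal sets of agents sharing one opinion.

Put $\bar k(s)=\sup\{k(s'):s'\ge\max(s,0)\}$. Since $\phi$ is monotone, (H2) implies $s^d\phi(s)\to0$ and $\bar k(s)\le2\gamma\int_{s/2}^\infty\phi$ for $s\ge0$. As $d\ge2$, it follows that
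\begin{equation}\label{tail}
\bar k(s)=o(s^{1-d})\quad\text{as }s\to\infty,\qquad\int_0^\infty\bar k(s)\,ds<\infty,\qquad K\in L^2(\R^d).
\end{equation}

A fast leader can share its time among several positions. Accordingly, we call \emph{relaxed control} a vector field
$$V(t,\xi)=\sum_{l=1}^L\lambda_l(t)K(y_l(t)-\xi),\qquad\lambda_l\ge0,\quad\sum_l\lambda_l\le1,$$
with bounded measurable $\lambda_l$ and $y_l$. A \emph{relaxed solution} is a solution of
\begin{equation}\label{relaxed}
\dot x_i(t)=P_i(x[t])+V(t,x_i(t)),\qquad i=1,\dots,N .
\end{equation}
Relaxed solutions have speed at most $r+F$ and depend continuously on the initial state. The next lemma is the classical relaxation argument of Filippov, which was used for a single controlling agent in \cite{BZ,DG}.

\begin{Lemma}\label{lem:chatter}
Let $x$ be a relaxed solution on $[0,T]$ and let $y^*\in\R^d$. There are Lipschitz curves $y^h$, $h\to0$, with $y^h(0)=y^h(T)=y^*$, such that the solutions with the same initial state and with $V(t,\xi)=K(y^h(t)-\xi)$ converge uniformly to $x$. If the $y_l$ are fixed points and the $\lambda_l\in L^1(0,T)$ depend continuously on a parameter, then $y^h$ depends continuously on the parameter and the convergence is uniform with respect to it.
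\end{Lemma}

\begin{proof}
Approximating the $y_l$ uniformly by simple functions, we may assume that they are constant. Add a point $y_{L+1}$ of norm $1/h$, with weight $\lambda_{L+1}=1-\sum_{l\le L}\lambda_l$. Divide $[0,T]$ into intervals $J$ of length $h<1$. On each of them let $y^h$ start from $y^*$, visit $y_1,\dots,y_{L+1}$ and return to $y^*$. It rests at $y_l$ for a time $(1-h)\int_J\lambda_l$, and makes each of the $L+2$ trips at constant velocity in time $h^2/(L+2)$. Since $x$ and $K$ are Lipschitz continuous and $K$ is bounded,
$$\Big|\int_0^t\big(K(y^h(s)-x_i(s))-V(s,x_i(s))\big)\,ds\Big|\le Ch+T\,\bar k(1/h-C),\qquad t\in[0,T],$$
with $C$ independent of the weights. Gronwall's inequality concludes the proof.
\end{proof}

Although the leader only attracts, it can exert arbitrary small forces on distinct points.

\begin{Lemma}\label{lem:forces}
Let $Z\subset\Omega_m$ be compact. There are $\eta>0$, points $y_1,\dots,y_L$ and continuous functions $\lambda_l(z,v)\ge0$ with $\sum_l\lambda_l\le1$, defined for $z\in Z$ and $v\in(\R^d)^m$ with $|v|\le\eta$, such that
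$$\sum_l\lambda_l(z,v)K(y_l-z_i)=v_i,\qquad i=1,\dots,m .$$
\end{Lemma}

\begin{proof}
Fix $z\in\Omega_m$. We claim that the convex cone generated by the vectors $(K(y-z_i))_{i\le m}$, $y\in\R^d$, is the whole space. Otherwise there is $p\ne0$ such that
$$g(y):=\sum_i\langle p_i,K(y-z_i)\rangle\ge0\qquad\text{for all }y\in\R^d.$$
Since $K$ is odd, $K(\cdot-z_i)$ has zero integral over the ball of centre $z_i$ and radius $R-|z_i|$. The rest of the ball $\{|y|\le R\}$ has measure $O(R^{d-1})$. By \eqref{tail} we get $\int_{|y|\le R}g\to0$ as $R\to\infty$, and so $g\equiv0$.

Now $K$ is a non-zero gradient field in $L^2$. Hence $\hat K(\xi)=c(\xi)\xi$, with $c\ne0$ on a set of positive measure. On that set the real analytic function $\sum_j\langle p_j,\xi\rangle e^{-\ii\langle z_j,\xi\rangle}$ vanishes almost everywhere, so it vanishes identically. This means that $\sum_j\langle p_j,\nabla\delta_{z_j}\rangle=0$, where $\delta_{z_j}$ is the Dirac mass at $z_j$. As the $z_j$ are distinct, $p=0$, and the claim follows.

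We can thus find $dm+1$ finite non-negative combinations of the fields $K(y-\cdot)$, each of total weight at most $1$, whose values at $z$ are the vertices of a simplex with $0$ in its interior. This property persists in a neighbourhood of $z$, where the barycentric coordinates of $v$ provide the required weights. A finite partition of unity on $Z$ completes the proof.
\end{proof}

We call $\dot x(t)-P(x[t])$ the \emph{defect} of a curve $x$. Suppose that the agents form $m$ groups, each moving as a single point, and that the positions of the groups stay in $Z$. By Lemma \ref{lem:forces}, such a curve is a relaxed solution as soon as its defect has norm at most $\eta$.

\begin{Lemma}\label{lem:move}
{\rm(i)} If two equilibria have the same clusters, a relaxed control steers the first to the second.

{\rm(ii)} Let $\bar z\in\E\cap\Omega_N$. If $X$ and $Y$ solve \eqref{relaxed} with $V=0$, and $X[0]$, $Y[0]$ are close enough to $\bar z$, a relaxed control steers $X[0]$ to $Y[2\tau]$.
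\end{Lemma}

\begin{proof}
(i) Let $m$ be the number of clusters. Since $d\ge2$, the set $\Omega_m$ is connected. Dilating, following a dilated path of $\Omega_m$ and contracting, we join the two equilibria by a Lipschitz path $c$ of equilibria with the same clusters. Extend $c$ by constants. The curve $x(t)=c(\eps t)$ has defect $O(\eps)$, because $P$ is Lipschitz continuous and vanishes on $\E$.

(ii) Let $\chi(t)=\min(1,\max(0,t/\tau))$. If $X[0]$ and $Y[0]$ are within $\eps$ of $\bar z$, then on $[0,2\tau]$ the curve $(1-\chi)X+\chi Y$ is within $O(\eps)$ of $\bar z$ and has defect $O(\eps)$.
\end{proof}

To obtain exact statements we will use the following consequence of Brouwer's theorem. If $\Psi$ is continuous on the ball $\{|v|\le\eta\}$ of $(\R^d)^m$ and $\theta>0$, then
\begin{equation}\label{brouwer}
|\Psi(v)-z-\theta v|\le\theta\eta\ \text{ for all }v\quad\Longrightarrow\quad\Psi(v)=z\ \text{ for some }v .
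\end{equation}
Indeed, $v\mapsto v-(\Psi(v)-z)/\theta$ maps the ball into itself. Moreover, given an initial state, let $x^v$ be the solution of $\dot x(t)=P(x[t])+v$. By Gronwall's inequality,
\begin{equation}\label{push}
|x^v(\theta)-x^0(\theta)-\theta v|\le\theta|v|/2
\end{equation}
for all $\theta$ below a constant which depends only on $P$. If $x^v$ stays in a compact set $Z\subset\Omega_N$ and $|v|\le\eta$, with $\eta$ as in Lemma \ref{lem:forces}, then $x^v$ is a relaxed solution whose weights $\lambda_l(x^v(t),v)$ depend continuously on $v$.

\begin{Lemma}\label{lem:open}
Let $x$ be a relaxed solution on $[0,T]$, $T>0$, with $x(0)\in\Omega_N$, and let $\eps>0$. Consider the relaxed solutions $\tilde x$ with $\tilde x[0]=x[0]$ and $|\tilde x-x|<\eps$ on $[0,T]$. The set of their endpoints $\tilde x(T)$ has non-empty interior.
\end{Lemma}

\begin{proof}
Let first $T\le\tau$. For small $\theta$, follow $x^v$ on $[0,\theta]$ and then apply the original control. These solutions are within $O(\theta)$ of $x$. By \eqref{brouwer} and \eqref{push}, the points $x^v(\theta)$ cover a ball. On $[\theta,T]$ the delayed terms involve only $x[0]$, so all the solutions obey one ordinary differential equation, whose flow maps open sets to open sets.

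For $T>\tau$ we argue by induction on $\lceil T/\tau\rceil$. Since $\Omega_N$ is dense, an arbitrarily small change of the solution on $[0,T-\tau]$ gives $x(T-\tau)\in\Omega_N$. We continue with the original control and apply the first case on $[T-\tau,T]$.
\end{proof}

\section{The HK model without leader}\label{sec:free}

Solutions of \eqref{relaxed} with $V=0$ will be called \emph{free}, and $S_t$ denotes their semiflow on states. In this section we show that every configuration of distinct opinions lies on a free solution which, in the past, came arbitrarily close to an equilibrium with $N$ clusters.

To prove that certain agents do not interact, we always proceed as follows. We delete the corresponding terms from the system and check that they vanish along the solution so obtained. By uniqueness, this is then the true solution.

\begin{Lemma}\label{lem:ancient}
For every $z\in(\R^d)^N$ there is a bounded free solution $X$, defined on $\R$, with $X(0)=z$.
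\end{Lemma}

\begin{proof}
Take a constant initial state $w$, and assign to each agent the ball of radius $0$ centred at $w_i$. Whenever two balls, of radii $\rho_1$ and $\rho_2$, are at distance less than $r$, replace them by a ball of radius $\rho_1+\rho_2+r/2$ containing both. We end with balls of radius less than $Nr/2$, at mutual distances at least $r$. By Lemma \ref{lem:convex} each agent remains in its ball. Hence $|(S_tw)(0)-w|\le Nr$ for all $t\ge0$.

By \eqref{brouwer}, with $\theta=1$ and $\eta=Nr$, for each $T$ there is $w$ such that $(S_Tw)(0)=z$. The corresponding solutions stay within $2Nr$ of $z$. We shift time by $T$, let $T\to\infty$ and apply the Arzel\`a-Ascoli theorem.
\end{proof}

\begin{Lemma}\label{lem:density}
Let $\mathcal X$ be a compact set of states with $S_t\mathcal X\subset\mathcal X$ for $t\ge0$, and let $\ell,\eps,\vartheta>0$. There is $L$ such that, for all $\psi\in\mathcal X$ and $p\in\mathbb N$, at most $\vartheta p+L$ of the states $\psi,S_\ell\psi,\dots,S_{(p-1)\ell}\psi$ are at distance $\ge\eps$ from $\E$. In particular, every free solution has an equilibrium among its limit states as $t\to+\infty$.
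\end{Lemma}

\begin{proof}
If no such $L$ exists, the empirical measures of longer and longer pieces of orbits have a weak limit which is $S_\ell$-invariant and gives mass at least $\vartheta$ to the closed set $\{\dist(\cdot,\E)\ge\eps\}$. By Poincar\'e's recurrence theorem, almost every state $\psi$ is recurrent, that is $S_{t_n}\psi\to\psi$ for some $t_n\to\infty$. It therefore suffices to show that recurrent states are equilibria.

Let $x$ be the free solution issuing from a recurrent state. Let $J$ be a non-empty set of agents that are not influenced by agents outside $J$; at first $J=\{1,\dots,N\}$. By Lemma \ref{lem:convex}, $\max_{j\in J}\max_{[t-\tau,t]}|x_j|$ is non-increasing, and by recurrence it is a constant $R$. Thus there are $i\in J$, times $s_n\to\infty$ and unit vectors $\omega_n$ with $x_i(s_n)=R\omega_n$. The function $g=R-\langle x_i,\omega_n\rangle\ge0$ satisfies $\dot g\ge-g$ and $g(s_n)=0$, so it vanishes on $[0,s_n]$. Hence $x_i$ equals a constant $c$, with $|c|=R$, on $[0,\infty)$, and by recurrence on $[-\tau,\infty)$. Since $|x_j|\le|c|$ for $j\in J$,
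$$0=\langle\dot x_i(t),c\rangle\le-\frac1{2N}\sum_{j\in J}a(|x_j(t-\tau)-c|)\,|x_j(t-\tau)-c|^2 .$$
By continuity, each agent of $J$ is either always at $c$ or always at distance at least $r$ from $c$. We remove from $J$ the agents at $c$ and repeat the argument. After finitely many steps we find that $x[0]\in\E$.

The last assertion follows because free orbits are bounded and equicontinuous, so that their closures are compact.
\end{proof}

In a cluster of $n\ge2$ agents near an equilibrium, the difference of two opinions is governed by
\begin{equation}\label{linear}
\dot w(t)=-\frac{n-1}Nw(t)-\frac1Nw(t-\tau).
\end{equation}
The characteristic equation $N\lambda+n-1=-e^{-\lambda\tau}$ has no root with $\operatorname{Re}\lambda\ge0$. Indeed, a comparison of moduli leaves only $\lambda=0$, which is not a root. Hence \eqref{linear} is exponentially stable \cite[Chapters 1 and 7]{HL}. We combine this with Lemma \ref{lem:density}, in the spirit of the semi-uniform ergodic theorems of \cite{SS}.

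\begin{Lemma}\label{lem:past}
Let $X$ be a bounded free solution on $\R$ with $X(0)\in\Omega_N$. Then there are $\bar z\in\E\cap\Omega_N$ and $t_n\to-\infty$ such that $X[t_n]\to\bar z$.
\end{Lemma}

\begin{proof}
Choose $\ell$ so that, for $2\le n\le N$, equation \eqref{linear} divides the norm of the state by at least $4$ in time $\ell$. Fix $i\ne j$ and put $w=X_i-X_j$ and $W_\nu=\max_{[\nu\ell-\tau,\nu\ell]}|w|$ for $\nu\in\mathbb Z$. Since $|\dot w(t)|\le\operatorname{Lip}(G)(|w(t)|+|w(t-\tau)|)$, there is $Q\ge1$ such that $|w|\le QW_\nu$ on $[\nu\ell-\tau,(\nu+1)\ell]$. In particular $W_{\nu+1}\le QW_\nu$.

Suppose that $W_\nu\le r/2$ and that $X[\nu\ell]$ is within $\eps<r/4$ of an equilibrium. Then $i$ and $j$ belong to the same cluster of this equilibrium, and $X$ stays within $O(\eps)$ of it up to time $(\nu+1)\ell$. For small $\eps$, the agents of that cluster contribute to $\dot w$ exactly the right-hand side of \eqref{linear}. The other agents contribute $o(1)|w(t)|$ as $\eps\to0$, because $DG$ is continuous and vanishes on $\{|z|\ge r\}$. We can therefore fix $\eps$ so that in this situation $W_{\nu+1}\le W_\nu/2$.

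Apply Lemma \ref{lem:density} to the closure of $\{X[t]:t\in\R\}$, with $\vartheta$ such that $(2Q)^\vartheta\le2$. If $(2Q)^LW_\nu\le r/2$, induction on $p$ gives
$$W_{\nu+p}\le2^{-p}(2Q)^{\vartheta p+L}W_\nu\le(2Q)^LW_\nu,\qquad p\ge0 .$$
Consequently
\begin{equation}\label{apart}
W_\nu\ge(2Q)^{-L}\min(r/2,W_0)>0\qquad\text{for all }\nu\le0 .
\end{equation}
Using Lemma \ref{lem:density} again, with $\vartheta=1/2$ and $\eps\to0$, we find $\nu_n\to-\infty$ such that $X[\nu_n\ell]$ converges to some $\bar z\in\E$. Since \eqref{apart} holds for every pair $i\ne j$, we have $\bar z\in\Omega_N$.
\end{proof}

\section{Cluster splitting for large delays}\label{sec:split}

Let $s^*>0$ be the largest point at which $k$ equals $F$. We write points of $\R^d$ as $\xi=(\xi^1,\xi')\in\R\times\R^{d-1}$, and $e_1,e_2$ are the first two coordinate vectors.

An isolated cluster of $n$ agents follows a curve $p$ if the leader exerts on it the force
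\begin{equation}\label{force}
f(t)=\dot p(t)+\kappa\,G\big(p(t)-p(t-\tau)\big),\qquad\kappa=\frac{n-1}N .
\end{equation}
If $|f|\le F$, this force is produced by the relaxed control with the single weight $|f|/F$ at the point $p+s^*f/|f|$ (with $V=0$ when $f=0$). The following lemma frees a cluster from its past. It is a quasi-static deformation, in the sense of \cite{CT} (see also \cite{CKRT}), along a family of resonant rotations.

\begin{Lemma}\label{lem:escape}
Let $F\tau>\pi r$ and $\kappa\ge0$. There are $T_1>\tau$ and a Lipschitz curve $p:\R\to\R^d$ such that $p$ is constant for $t\le-T_1$, $p(t)=Fte_1$ for $t\ge-\tau$, and the force \eqref{force} satisfies $|f|\le F$ almost everywhere.
\end{Lemma}

\begin{proof}
We work in a plane, identified with $\mathbb C$. For $s\in[0,r]$ and $\beta\in[\pi/2,\pi)$ consider the rotation
$$p(t)=\frac s{2\sin\beta}\,e^{2\ii\beta t/\tau}.$$
The lag $w(t)=p(t)-p(t-\tau)=2\ii e^{-\ii\beta}\sin\beta\;p(t)$ has modulus $s$, and $\dot p=\frac\beta\tau(\cot\beta+\ii)w$. Hence
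$$f=\Big(\frac{\beta\cot\beta}\tau+\kappa a(s)+\frac{\ii\beta}\tau\Big)w .$$
The function $-\beta\cot\beta$ has positive derivative and maps $[\pi/2,\pi)$ onto $[0,\infty)$. We can thus define a $C^1$ function $\beta(s)$ by the resonance condition
$$-\beta\cot\beta=\kappa\tau a(s).$$
With this choice $|f|=\beta s/\tau\le\pi r/\tau<F$ for every $s\in[0,r]$.

Now let $s(t)=\min(r,\max(0,\eps t))$ and
$$p(t)=\frac{s(t)}{2\sin\beta(s(t))}\exp\Big(\frac{2\ii}\tau\int_0^t\beta(s(t'))\,dt'\Big).$$
This curve vanishes for $t\le0$. On each interval $[t-\tau,t]$, both $p$ and $\dot p$ differ by $O(\eps)$, uniformly in $t$, from the resonant rotation with parameter $s(t)$ and a suitable phase. Therefore $|f|\le\pi r/\tau+O(\eps)\le F$ if $\eps$ is small.

Since $\beta(r)=\pi/2$, for large times the curve makes half a turn in time $\tau$ on a circle of radius $r/2$. After a time shift, $p(t)=\frac r2e^{\ii\pi t/\tau}$ on $[-\tau,0]$. We leave the circle along its tangent, redefining $p(t)=\frac r2+\ii Ft$ for $t\ge0$. For $t\in[0,\tau]$ and $\sigma=\pi t/\tau$ we have $Ft\ge r\sigma$ and $\sin\sigma\ge0$, so
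$$|p(t)-p(t-\tau)|^2=\Big|\frac r2(1+e^{\ii\sigma})+\ii Ft\Big|^2\ge\frac{r^2}2(1+\cos\sigma)+r^2\sigma^2\ge r^2 .$$
For $t\ge\tau$ the lag has modulus $F\tau>r$. Thus for $t>0$ the interaction vanishes and $|f|=F$. A time shift and a rigid motion give the stated normalization.
\end{proof}

Next, consider an agent that feels only a leader moving with velocity $Fe_1$. Its position $\zeta$, measured from the point at distance $s^*$ behind the leader, solves
\begin{equation}\label{frame}
\dot\zeta=K(s^*e_1-\zeta)-Fe_1 .
\end{equation}
We say that an initial point is \emph{kept} if $\zeta^1(t)\ge0$ for all $t\ge0$, and \emph{lost} otherwise.

\begin{Lemma}\label{lem:kept}
Along \eqref{frame} the functions $\zeta^1$ and $|\zeta'|$ are non-increasing, and $\zeta^1(t)\to-\infty$ if the initial point is lost. Moreover, there is $\eps_0\in(0,s^*)$ such that all points with $|\zeta'|<\zeta^1\le\eps_0$ are kept.
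\end{Lemma}

\begin{proof}
Monotonicity follows from $|K|\le F$ and from $\dot\zeta'=-\gamma\phi(|s^*e_1-\zeta|)\zeta'$. If $\zeta^1(t_0)<0$, then $\dot\zeta^1\le\bar k(s^*+|\zeta^1(t_0)|)-F<0$ for all $t\ge t_0$, by the choice of $s^*$.

Let $c=\gamma\phi(s^*)/2>0$. The first component $K^1$ of $K$ is maximal at $s^*e_1$, so its gradient vanishes there. Hence, for $\eps_0$ small and $|\zeta'|\le\zeta^1\le\eps_0$,
$$F-K^1(s^*e_1-\zeta)\le\frac c2(\zeta^1+|\zeta'|),\qquad\gamma\phi(|s^*e_1-\zeta|)\ge c .$$
In this region $\frac d{dt}(\zeta^1-|\zeta'|)\ge-\frac c2(\zeta^1-|\zeta'|)$. Thus $\zeta^1-|\zeta'|$ remains positive if it is initially positive.
\end{proof}

These two lemmas lead to the main result of the section.

\begin{Theorem}\label{thm:split}
Assume {\rm(H1)}, {\rm(H2)}, $d\ge2$ and $F\tau>5r$. Let $\psi$ be a state with $\psi(0)\in\Omega_N$, and let $\mathcal R$ be the closure of the set of states reachable from $\psi$ in positive time by relaxed controls. Then $\E\subset\mathcal R$.
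\end{Theorem}

\begin{proof}
By continuous dependence, relaxed solutions starting in $\mathcal R$ remain in $\mathcal R$. By Lemma \ref{lem:density}, $\mathcal R$ contains an equilibrium. Choose one with the largest possible number $m$ of clusters. In Steps 1--3 we assume that one of its clusters, $I$, has $n\ge2$ agents, and reach a contradiction. Fix $\eps>0$ with
$$3\eps\le\min(\eps_0,r),\qquad F\tau\ge5r+14\eps,$$
and put $h=r+2\eps$ and $D=3r+10\eps$.

\medskip\noindent\emph{Step 1: the cluster escapes from its past.}
Let $p$ be given by Lemma \ref{lem:escape} with $\kappa=(n-1)/N$. By Lemma \ref{lem:move}(i), for all large $R$ the set $\mathcal R$ contains the equilibrium in which $I$ is at $p(-T_1)$ and the other clusters are at the points $c_\alpha=-(R+3\alpha r)e_1$, $1\le\alpha<m$. Starting from it at time $-T_1$, we drive $I$ along $p$ up to time $0$.

We first dispose of the other clusters. In Steps 1--3 the leader and the agents of $I$ will stay in a half-space $\{\xi^1\ge-C_0\}$, with $C_0$ independent of $R$. The leader acts for a time $T_1$ in Step 1, moves with velocity $Fe_1$ in Step 2, and acts for a time less than $\tau$ in Step 3. The time integral of the largest force it exerts within distance $r$ of the points $c_\alpha$ is therefore at most
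$$(T_1+\tau)\,\bar k(R-C_0)+\frac1F\int_{R-C_0}^\infty\bar k(s)\,ds .$$
By \eqref{tail} we can fix $R>C_0$ so that this is less than $\eps$.

By Lemma \ref{lem:convex}, at time $0$ we obtain a state of $\mathcal R$ in which the other clusters are at distance less than $\eps$ from the points $c_\alpha$, and
\begin{equation}\label{running}
|x_i(t)-Fte_1|<\eps,\qquad i\in I,\quad t\in[-\tau,0].
\end{equation}
These conditions are open, so some state reachable from $\psi$ satisfies them. By Lemma \ref{lem:open}, the endpoints $x(0)$ of the reachable states satisfying them cover a non-empty open set $U$. We will continue from one of these states. By Lemma \ref{lem:convex}, the other clusters then remain within $2\eps$ of the points $c_\alpha$, and interact neither with each other nor with $I$.

\medskip\noindent\emph{Step 2: exactly one agent falls behind.}
For $w\in\R^{d-1}$ with $|w|<\eps$ let
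$$\Sigma(w)=\sup\{b\le\eps_0:\ (b,w)\text{ is lost}\}.$$
By Lemma \ref{lem:kept}, $0\le\Sigma(w)\le|w|$. For $i\in I$ put $\sigma_i=x_i^1(0)-\Sigma(x_i'(0))\in(-2\eps,\eps)$. By varying the first coordinates only, we choose $x(0)\in U$ so that the $\sigma_i$ are distinct. Let $q$ be the agent with the least $\sigma_i$, and let $I'=I\setminus\{q\}$. By the definition of $\Sigma$, there is $\sigma$ with
$$\sigma_q\le\sigma<\min_{i\in I'}\sigma_i$$
such that $x_q(0)-\sigma e_1$ is lost. For $i\in I'$ we have $\Sigma(x_i'(0))<x_i^1(0)-\sigma<3\eps\le\eps_0$, so $x_i(0)-\sigma e_1$ is kept.

Apply the control $V(t,\xi)=K((s^*+\sigma+Ft)e_1-\xi)$. In the absence of interactions, the functions $x_i(t)-(\sigma+Ft)e_1$ solve \eqref{frame}. Hence $|x_i'(t)|\le\eps$ and $x_i^1(t)-Ft\le\eps$ for $i\in I$, and $x_i^1(t)-Ft\ge\sigma>-2\eps$ for $i\in I'$. The function $x_q^1(t)-Ft$ decreases to $-\infty$, while $x_q^1$ is non-decreasing because the leader is ahead of $q$. We stop at the first time $t_1$ at which $x_q^1(t_1)=Ft_1-D$. Up to this time there are indeed no interactions, since
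$$x_i^1(t)-x_j^1(t-\tau)\ge F\tau-D-\eps>r,\qquad i,j\in I .$$

Take $t_1$ as the new origin of time and $Ft_1e_1$ as the new origin of space. Recalling \eqref{running}, we have $x_q^1(0)=-D$ and, for $t\in[-\tau,0]$,
\begin{equation}\label{behind}
|x_i^1(t)-Ft|\le2\eps\ \ (i\in I'),\qquad|x_i'(t)|\le\eps\ \ (i\in I),\qquad x_q^1(t)\le-D+2\eps .
\end{equation}

\medskip\noindent\emph{Step 3: the agent steps aside.}
The delayed opinions of $I'$ are now approaching $q$, and we move $q$ out of their way. Let $t_2=h/F$. We use $V(t,\xi)=K(x_q(0)+(s^*+Ft)e_2-\xi)$ on $[0,t_2]$, and $V=0$ afterwards. We claim that $q$ and $I'$ never interact again. Delete these interactions. Then
$$x_q(t)=x_q(0)+\min(Ft,h)\,e_2,\qquad t\ge0 .$$

Define $t_3\in[t_2,\tau)$ by $F(\tau-t_3)=h+r+4\eps$. The leader alone displaces an agent of $I'$ by at most $h$, leaving it in $\{\xi^1\ge-h-2\eps\}$. By \eqref{behind}, for $t\le t_3$ the delayed opinions of $I'$ lie in $\{\xi^1\le-h-r-2\eps\}$. So there is no interaction inside $I'$ on $[0,t_3]$. It follows that on $[t_3-\tau,t_3]$ the agents of $I'$ lie in the half-space
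$$H=\{\xi^1\ge-h-r-6\eps\}=\{\xi^1\ge-D+2\eps+r\}.$$
By Lemma \ref{lem:convex} they remain in $H$ forever.

The half-space $H$ is at distance at least $r$ from $x_q(t)$ for all $t\ge-\tau$. Thus $q$ never influences $I'$, and $I'$ does not influence $q$ for $t\ge t_3$. Let $j\in I'$. For $t\in[0,t_2]$ we have
$$x_j^1(t-\tau)\le h-F\tau+2\eps\le-D-r=x_q^1(t)-r,$$
and for $t\in[t_2,t_3]$ we have
$$\langle x_q(t)-x_j(t-\tau),e_2\rangle\ge h-2\eps=r .$$
This proves the claim.

We have obtained a free solution in $\mathcal R$ along which $\{q\}$, $I'$ and the $m-1$ other clusters stay in pairwise disjoint closed sets. By Lemma \ref{lem:density}, $\mathcal R$ contains an equilibrium with at least $m+1$ clusters. This contradiction shows that $m=N$.

\medskip\noindent\emph{Step 4: merging.}
By Lemma \ref{lem:move}(i), it remains to show that any two clusters of an equilibrium in $\mathcal R$ can be merged. Place them at distance exactly $r$ from each other and far from the other clusters. Move one of them towards the other by a small amount $\eps'$ in unit time, and then keep all agents at rest for a time $\tau$. This curve has defect $O(\eps')$, so it is a relaxed solution. In the subsequent free evolution the other clusters do not move, and the two chosen clusters stay on a segment of length $r-\eps'$. They therefore coincide in the limit equilibrium given by Lemma \ref{lem:density}.
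\end{proof}

\section{Global controllability}\label{sec:global}

We return to system \eqref{model}. The state $x[\tau]$ is determined by the initial data. For $t\ge\tau$ the agents solve \eqref{relaxed} with $V(t,\xi)=K(y(t)-\xi)$, where $y(t)=x_0(t-\tau)$. Every Lipschitz curve $y$ with $y(\tau)=x_0(0)$ comes from the admissible control $u(t)=\dot y(t+\tau)$.

\begin{Theorem}\label{thm:main}
Assume {\rm(H1)}, {\rm(H2)}, $d\ge2$ and $F\tau>5r$. Then, for every $N\ge2$, system \eqref{model} is globally exactly controllable in the sense of Definition \ref{def:contr}.
\end{Theorem}

\begin{proof}
Fix non-degenerate data, $z_0\in\R^d$ and $z\in\Omega_N$. Let $X$ be given by Lemma \ref{lem:ancient}, and let $\bar z$ and $t_n$ be given by Lemma \ref{lem:past}. Let $Z\subset\Omega_N$ be a compact neighbourhood of $z$, and let $\eta$ be as in Lemma \ref{lem:forces}. Choose $\theta>0$ so small that the solutions $x^v$, $|v|\le\eta$, issuing from the state $X[-\theta]$ remain in $Z$ on $[0,\theta]$ and satisfy \eqref{push}. Note that $x^0(\theta)=z$.

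By Theorem \ref{thm:split}, a relaxed control steers $x[\tau]$ as close to $\bar z$ as we wish, and then, by Lemma \ref{lem:move}(ii), exactly to $\bar z$. There we can wait for an arbitrary time. By Lemma \ref{lem:move}(ii) again, we can go from $\bar z$ to $X[t_n+2\tau]$, with $n$ so large that $t_n+2\tau<-\theta$. The free evolution then leads to $X[-\theta]$. Hence, for every large $T$, a relaxed control brings the state to $X[-\theta]$ at time $T-\theta$. On $[T-\theta,T]$ we follow $x^v$, whose endpoint is within $\theta\eta/2$ of $z+\theta v$.

Apply Lemma \ref{lem:chatter}, with $y^*=x_0(0)$, on $[\tau,T-\theta]$ and, with parameter $v$, on $[T-\theta,T]$. We obtain Lipschitz curves $y^v$ on $[\tau,T]$, starting and ending at $x_0(0)$, such that the corresponding endpoint $\Psi(v)=x(T)$ is continuous in $v$ and
$$|\Psi(v)-z-\theta v|\le\theta\eta,\qquad|v|\le\eta .$$
By \eqref{brouwer}, $x(T)=z$ for some $v$. This determines $u$ on $[0,T-\tau]$. The values of $u$ on $[T-\tau,T]$ do not affect the agents up to time $T$. Taking $u=(z_0-x_0(0))/\tau$ there, we get $x_0(T)=z_0$.
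\end{proof}

A configuration reached at time $T$ will in general not persist. We now show that the leader can also produce any prescribed lasting polarization, and then withdraw.

\begin{Theorem}\label{thm:clusters}
Assume {\rm(H1)}, {\rm(H2)}, $d\ge2$ and $F\tau>5r$. Let $z_1,\dots,z_N\in\R^d$ be such that, for all $i,j$, either $z_i=z_j$ or $|z_i-z_j|>r$. Then, for all non-degenerate initial data, there is an admissible control on $[0,\infty)$ such that
$$\lim_{t\to+\infty}x_i(t)=z_i,\qquad i=1,\dots,N .$$
\end{Theorem}

\begin{proof}
Let $I_1,\dots,I_m$ be the clusters of $z$ and $c=(c_1,\dots,c_m)$ their positions, and put $\kappa_\alpha=(|I_\alpha|-1)/N$. Fix $\eps>0$ with $2\eps\le\delta$ and $|c_\alpha-c_{\alpha'}|\ge r+2\eps$ for $\alpha\ne\alpha'$. As long as the state is within $\eps$ of $z$, different clusters do not interact. The mean $\mu_\alpha$ of $I_\alpha$ then solves \eqref{mean}, with $\kappa=\kappa_\alpha$ and with $f=f_\alpha$ the mean force of the leader on $I_\alpha$. Consequently
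$$\Gamma_\alpha(t):=\mu_\alpha(t)-c_\alpha+\kappa_\alpha\int_{t-\tau}^t(\mu_\alpha(s)-c_\alpha)\,ds\qquad\text{satisfies}\qquad\dot\Gamma_\alpha=f_\alpha .$$

Apply Lemma \ref{lem:forces} with $Z=\{c\}$. Starting from the state $z$, use the constant weights $\lambda_l(c,v)$, $|v|\le\eta$, for a time $\theta$. The agents move by $O(\theta)$, and $\Gamma=(\Gamma_\alpha)$ becomes $\theta v+O(\theta^2)$. Fix $\theta$ so that these two error terms are at most $\eps/4$ and $\theta\eta/4$, respectively. By Theorem \ref{thm:split} and Lemma \ref{lem:chatter}, there are $T$ and Lipschitz curves $y^v$ on $[\tau,T]$, continuous in $v$, starting and ending at $x_0(0)$, for which
$$\|x[T]-z\|\le\eps/2,\qquad|\Gamma(T)-\theta v|\le\theta\eta/2 .$$

For $t\ge T$ let $y^v(t)=x_0(0)+M(t-T)e_1$. Within distance $\eps$ of the points $c_\alpha$ the leader's force is at most $\bar k(M(t-T)-C)$, with $C$ independent of $M$ and $v$. Fix $M$ so large that the integral of this bound over $[T,\infty)$ is less than $\min(\eps,\theta\eta)/2$. By Lemma \ref{lem:convex}, the state stays within $\eps$ of $z$ forever. Moreover $\Gamma(t)$ converges, uniformly in $v$, to a limit $\Psi(v)$ with $|\Psi(v)-\theta v|\le\theta\eta$. By \eqref{brouwer} we can choose $v$ such that $\Gamma(t)\to0$.

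Inside each cluster, the differences of opinions solve the exponentially stable equation \eqref{linear} with an additional term that tends to zero. Hence they tend to zero. As for the means, the only root of $\lambda+\kappa_\alpha=\kappa_\alpha e^{-\lambda\tau}$ with $\operatorname{Re}\lambda\ge0$ is the simple root $\lambda=0$. So every solution of \eqref{mean} with $f=0$ has a limit \cite[Chapter 7]{HL}. By Lemma \ref{lem:convex}, on $[t_0,\infty)$ the mean $\mu_\alpha$ differs from such a solution by at most $\int_{t_0}^\infty|f_\alpha|$, which is arbitrarily small for large $t_0$. Thus $\mu_\alpha$ has a limit, and this limit is $c_\alpha$ because $\Gamma_\alpha\to0$.
\end{proof}

\section{Examples and final remarks}\label{sec:ex}

Take the values $\delta=1$, $r=2$ and the function $\phi(s)=(1+s^2)^{-3/2}$ used in \cite{PP}, but with opinions in the plane and a $C^1$ cut-off $a$. Then $F=2\gamma/(3\sqrt3)$ and $\Lambda<\gamma/4$. For all $N\ge3$ and $\gamma\le1$, a group near a consensus cannot be divided if $\gamma\tau\le2.5$, whereas the system is globally exactly controllable if $\gamma\tau\ge26$.

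As a second example, let the leader have exactly the influence of an ordinary agent, that is $\phi=a$ and $\gamma=1/N$. Then $F\ge\delta/N$. In any dimension $d\ge2$, one such agent controls the whole population as soon as $\tau>5Nr/\delta$.

The time and the bound on the control in Theorems \ref{thm:main} and \ref{thm:clusters} depend on the parameters, the data and the target, and we give no estimate of them. The bound cannot be prescribed arbitrarily. Indeed, let $|u|\le M$ with $M(1+\tau)<F$, and take constant initial data with $|x_i-x_0|<s^*$ for all $i$. At a first time at which some distance $|x_i(t)-x_0(t-\tau)|$ reached $s^*$, its rate of change would be at most $M\tau+M-F<0$. So the diameter of the group never exceeds $2s^*$.

We do not know whether one large speed bound suffices for all data and targets. The range $\delta\le F\tau\le5r$, the case $d=1$, and the models with time variable or distributed delay are also left open.

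\end{document}
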